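# A SHORT CONVERGENCE PROOF FOR PARALLEL SUCCESSIVE OVERRELAXATION ON SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and De Leone showed that each accumulation point of their parallel successive overrelaxation (SOR) algorithms solves the linear complementarity problem, if the matrix is symmetric with positive diagonal and the relaxation factor obeys a bound set by the coupling between blocks. This theorem is proved here under the same hypotheses from one coordinatewise estimate and the continuity of a sweep. The estimate also leads to a short proof, without error bounds, of a known stronger conclusion for the unmodified algorithm: if its objective values are bounded below, its iterates converge linearly.

AMS (MOS) Subject Classifications: 90C33, 90C20, 90C05

Key Words: Complementarity problem, successive overrelaxation, parallel algorithms, linear convergence

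## 1. Introduction

The aim of this note is a short, self-contained proof of the main theorem of Mangasarian and De Leone (Ref. 1, Theorem 3.5). Given a symmetric $n\times n$ matrix $M$ with positive diagonal and a vector $q\in R^n$, their parallel SOR algorithms seek $z\in R^n$ with

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z(Mz+q)=0. \tag{1}$$

These are the first-order conditions for minimizing over $z\ge0$ the possibly nonconvex function

$$f(z):=\tfrac12 zMz+qz. \tag{2}$$

The theorem says that, under the stepsize condition (3) below, each accumulation point of the iterates solves (1).

The proof in Ref. 1 embeds the algorithms in a general matrix iteration. It verifies a positive definiteness condition by a block computation and the diagonal dominance theorem, and then invokes convergence theorems of Mangasarian (Ref. 2) and Subramanian (Ref. 3). The shortest earlier route known to us replaces these two theorems by the theory of regular splittings (Ref. 4, Section 5.3), and needs the same verification.

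We keep $f$ as the merit function but dispense with the general theory. The ingredients are classical. Coordinatewise descent for projected SOR goes back at least to Cryer (Ref. 5). Bounding the coupling by absolute row sums is the idea behind the stepsize of Ref. 1, and also behind the $\ell_1$ smoothers of Ref. 6. Applying a continuous descent map at the accumulation point itself is the device of Zangwill (Ref. 7). Our contribution is the shortened argument.

Section 2 states the algorithms in coordinates. Section 3 proves the main theorem and the companion boundedness theorem of Ref. 1. It then proves linear convergence of the unmodified algorithm when its objective values are bounded below. Results of this last kind are due to Luo and Tseng, who proved convergence of regular splitting methods for solvable positive semidefinite problems (Ref. 8), and then obtained a linear rate without semidefiniteness from an error bound (Ref. 9). Our proof needs no error bound. For completeness, Section 4 proves the linear programming result that Ref. 1 takes from Ref. 10.

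As in Ref. 1, $xy$ denotes a scalar product and $x_+$ the componentwise positive part of $x$. For an index set $J$, $x_J$ is the corresponding subvector and $M_{JJ}$ the corresponding principal submatrix.

## 2. Preliminary Background

Throughout, $M$ is symmetric with positive diagonal. Partition $\{1,\dots,n\}$ into blocks, one for each processor, and write $p\sim\ell$ when $p$ and $\ell$ lie in the same block. The stepsize condition of Ref. 1 is

$$0<\omega<\min_{\ell}\ \frac{2}{1+\sum_{p\not\sim\ell}|M_{\ell p}|/M_{\ell\ell}}. \tag{3}$$

With $\tau_\ell:=\omega/M_{\ell\ell}$ and $\beta_\ell:=M_{\ell\ell}+\sum_{p\not\sim\ell}|M_{\ell p}|$, it reads

$$0<\tau_\ell<2/\beta_\ell,\qquad \ell=1,\dots,n. \tag{4}$$

One parallel sweep takes $z\ge0$ to $T(z):=z+d$, where, in increasing order of $\ell$ within each block,

$$r_\ell:=(Mz+q)_\ell+\sum_{p\sim\ell,\ p<\ell}M_{\ell p}d_p, \tag{5}$$

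$$d_\ell:=(z_\ell-\tau_\ell r_\ell)_+-z_\ell=-\min\{z_\ell,\ \tau_\ell r_\ell\}. \tag{6}$$

This is iteration (14) of Ref. 1 written row by row. Clearly $T(z)\ge0$. The map $T$ is continuous, since it is built from finitely many affine operations and minima. Algorithms 3.1 and 3.4 of Ref. 1 take the following form.

**Algorithm 2.1** (Parallel SOR) Choose $z^0\ge0$ and $\omega$ satisfying (3). Set $z^{i+1}:=T(z^i)$ for $i=0,1,\dots$.

**Algorithm 2.2** (Modified parallel SOR) With $z^0$ and $\omega$ as above, choose for $i=0,1,\dots$ any $z^{i+1}\ge0$ with $f(z^{i+1})\le f(T(z^i))$.

The first algorithm is an instance of the second.

## 3. Convergence of Parallel SOR for the Symmetric Linear Complementarity Problem

The idea is that the sum $\sum_\ell r_\ell d_\ell$ already contains every cross term of $f(z+d)-f(z)$ that lies within a block. The remaining quadratic terms are bounded by $\frac12\sum_\ell\beta_\ell d_\ell^2$.

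**Theorem 3.1** (Accumulation points solve (1)) Let $M$ be symmetric with positive diagonal and let (3) hold. Then every accumulation point of a sequence $\{z^i\}$ generated by Algorithm 2.1 or 2.2 solves (1).

**Proof** Consider a sweep from any $z\ge0$. By (6), either $\tau_\ell r_\ell=-d_\ell$ or $\tau_\ell r_\ell>-d_\ell=z_\ell\ge0$. In both cases $r_\ell d_\ell\le-d_\ell^2/\tau_\ell$. Expanding $f$, and using the symmetry of $M$ and $|d_\ell d_p|\le\frac12(d_\ell^2+d_p^2)$, we obtain

$$
\begin{aligned}
f(T(z))-f(z)
&=\sum_\ell\Big(r_\ell d_\ell+\tfrac12M_{\ell\ell}d_\ell^2+\tfrac12\sum_{p\not\sim\ell}M_{\ell p}d_\ell d_p\Big)\\
&\le-\sum_\ell\Big(\frac1{\tau_\ell}-\frac{\beta_\ell}{2}\Big)d_\ell^2 .
\end{aligned}
\tag{7}
$$

By (4), a sweep therefore lowers $f$ strictly unless $d=0$.

In particular $\{f(z^i)\}$ is nonincreasing, so an accumulation point $\bar z\ge0$ satisfies

$$f(\bar z)\le f(z^{i+1})\le f(T(z^i))\qquad\text{for all } i.$$

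Letting $z^i\to\bar z$ along a subsequence gives $f(\bar z)\le f(T(\bar z))$. Hence the sweep from $\bar z$ has $d=0$. Then (5) and (6) give $\min\{\bar z_\ell,\ \tau_\ell(M\bar z+q)_\ell\}=0$ for every $\ell$, which is (1). ∎

**Remark 3.2** The splitting argument derives a descent inequality in matrix form, proves the matrix in it positive definite, deduces that the steps tend to zero, and passes to the limit in the subproblems. Above, the descent inequality is diagonal from the start, and positivity of its coefficients is the hypothesis (4) itself. The steps need not be shown to vanish, and both algorithms are handled at once.

**Remark 3.3** Only (4) was used, and the same holds for the rest of this section. Each block may therefore have its own relaxation factor, as in Remark 3.7 of Ref. 1, and so may each coordinate.

The proof of the main theorem is complete. We next recover Theorem 3.6 of Ref. 1.

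**Theorem 3.4** (Boundedness of the iterates) In addition to the hypotheses of Theorem 3.1, let $M$ be positive semidefinite and let $w:=M\hat z+q>0$ for some $\hat z\in R^n$. Then every sequence generated by Algorithm 2.1 or 2.2 is bounded. It thus has accumulation points, all of which solve (1).

**Proof** We have

$$f(z^0)\ge f(z^i)=\tfrac12(z^i-\hat z)M(z^i-\hat z)+wz^i-\tfrac12\hat zM\hat z\ \ge\ wz^i-\tfrac12\hat zM\hat z. \tag{8}$$

Since $w>0$ and $z^i\ge0$, this bounds $z^i$. Theorem 3.1 gives the rest. ∎

For Algorithm 2.1 more is true. Following the outline of Ref. 9, we bound the remaining decrease of $f$ by a multiple of the squared step. We avoid an error bound by comparing each iterate with a solution of a system of linear equations, which need not be nonnegative or close to the iterate.

**Theorem 3.5** (Linear convergence of the whole sequence) Under the hypotheses of Theorem 3.1, let $\{z^i\}$ be generated by Algorithm 2.1, and suppose that $\{f(z^i)\}$ is bounded below. Then $\|z^i-\bar z\|_2=O(\rho^i)$ for some solution $\bar z$ of (1) and some $\rho\in(0,1)$.

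**Proof** Put $f_\infty:=\lim f(z^i)$, $\Delta_i:=f(z^i)-f_\infty\ge0$ and $d^i:=z^{i+1}-z^i$. With $\gamma>0$ the smallest of the numbers $1/\tau_\ell-\beta_\ell/2$, inequality (7) gives

$$\gamma\|d^i\|_2^2\le\Delta_i-\Delta_{i+1}. \tag{9}$$

Thus $d^i\to0$.

Group the indices $i$ according to the support $J=\{\ell: z^{i+1}_\ell>0\}$, and let $i$ range over one infinite group. For $\ell\in J$, (6) gives $r_\ell=-d^i_\ell/\tau_\ell$ in the sweep from $z^i$. By (5), $(Mz^{i+1}+q)_\ell-r_\ell$ is a fixed linear function of $d^i$. Hence

$$g^i:=M_{JJ}z^{i+1}_J+q_J=O(\|d^i\|_2).$$

Since $g^i\to0$ and the range of $M_{JJ}$ is closed, there is a vector $y$, zero outside $J$, with $M_{JJ}y_J+q_J=0$. Put $e^i:=z_J^{i+1}-y_J$, so that $g^i=M_{JJ}e^i$. Let $P$ be the pseudoinverse of $M_{JJ}$, so that $M_{JJ}PM_{JJ}=M_{JJ}$. Then

$$f(z^{i+1})-f(y)=\tfrac12e^iM_{JJ}e^i=\tfrac12g^iPg^i=O(\|d^i\|_2^2). \tag{10}$$

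(If $J$ is empty, then $z^{i+1}=y=0$ and this is trivial.) Letting $i\to\infty$ within the group shows that $f(y)=f_\infty$. So the left side of (10) is $\Delta_{i+1}$.

There are finitely many groups, and every large $i$ lies in an infinite one. By (9) and (10) there is therefore a $C>0$ such that

$$\Delta_{i+1}\le C(\Delta_i-\Delta_{i+1})\qquad\text{for all large } i.$$

Thus $\Delta_i=O(\rho^{2i})$ with $\rho:=(C/(1+C))^{1/2}$, and (9) gives $\|d^i\|_2=O(\rho^i)$. Summing the steps shows that $\{z^i\}$ converges at this rate. Its limit solves (1) by Theorem 3.1. ∎

**Remark 3.6** The values $f(z^i)$ are bounded below whenever $\{z^i\}$ has an accumulation point. By (8), they are also bounded below if $M$ is positive semidefinite and $M\hat z+q\ge0$ for some $\hat z$. Theorem 3.5 does not extend to Algorithm 2.2, which may alternate between two minimizers of $f$ on the nonnegative orthant.

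## 4. Application to Linear Programs

Let $A$ be an $m\times h$ matrix, and consider the linear program

$$\min_x\ cx\quad\text{subject to}\quad Ax\ge b,\ x\ge0. \tag{11}$$

The scheme of Ref. 1 applies parallel SOR, for decreasing values of $\varepsilon>0$, to

$$\min_{(u,v)\ge0}\ \tfrac12\|A^Tu+v-c\|_2^2-\varepsilon bu. \tag{12}$$

The Hessian here has positive diagonal when $A$ has no zero row. With $\varepsilon$ and any $(u,v)\ge0$ one associates a primal point and a residual:

$$x:=(A^Tu+v-c)/\varepsilon, \tag{13}$$

$$\eta:=\big[\,|u(Ax-b)+vx|+\|(b-Ax)_+\|_\infty+\|(-x)_+\|_\infty\big]^{1/2}. \tag{14}$$

The following result contains Theorem 4.2 of Ref. 1. The idea of bounding the error by this residual comes from Ref. 10.

**Theorem 4.1** (Linear convergence to the least 2-norm solution) Let (11) be solvable, with least 2-norm solution $\bar x$. Let $\varepsilon_i=\mu^i\varepsilon_0$, where $\varepsilon_0>0$ and $0<\mu<1$. Let $(u^i,v^i)\ge0$ be any points, for instance parallel SOR iterates for (12), and define $x^i$ and $\eta_i$ by (13) and (14) with $\varepsilon=\varepsilon_i$. Suppose that $\eta_{i+1}\le\nu\eta_i$ for all $i$, where $0\le\nu<\mu^{1/2}$. Then for some $\delta$ and all large $i$,

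$$\|x^i-\bar x\|_2\le\delta(\nu/\mu^{1/2})^i.$$

**Proof** Call $(u,v)\ge0$ *complementary* if $u(A\bar x-b)+v\bar x=0$. The point $\bar x$ solves (11), and it minimizes $\frac12xx$ over the feasible points with $cx\le c\bar x$. Both problems have linear constraints, so the Karush-Kuhn-Tucker conditions hold. They give complementary pairs $(u^*,v^*)$ and $(u',v')$ and a number $\lambda\ge0$ with

$$c=A^Tu^*+v^*,\qquad \bar x+\lambda c=A^Tu'+v'.$$

Take $i$ so large that $\lambda\varepsilon_i\le1$, and drop the index $i$. The pair

$$(\bar u,\bar v):=\varepsilon(u',v')+(1-\lambda\varepsilon)(u^*,v^*)$$

is complementary, is bounded independently of $i$, and satisfies $\varepsilon\bar x=A^T\bar u+\bar v-c$. Together with (13), this gives

$$
\begin{aligned}
\varepsilon\|x-\bar x\|_2^2&=(u-\bar u)A(x-\bar x)+(v-\bar v)(x-\bar x)\\
&=(u-\bar u)(Ax-b)+(v-\bar v)x-\big[u(A\bar x-b)+v\bar x\big]\\
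&\le\max\{1,\|\bar u\|_1,\|\bar v\|_1\}\,\eta^2,
\end{aligned}
$$

because the bracket is nonnegative. Now use $\eta_i\le\nu^i\eta_0$ and $\varepsilon_i=\mu^i\varepsilon_0$. ∎

## 5. Conclusion

For a symmetric matrix with positive diagonal, the stepsize bound of Mangasarian and De Leone says exactly that the coefficients $1/\tau_\ell-\beta_\ell/2$ in (7) are positive. Their theorem follows by applying (7) at an accumulation point. When the objective values are bounded below, (7) and the identity (10) also give linear convergence of the unmodified algorithm, although the argument provides no explicit bound on when that rate sets in.
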